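\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\lead}[1]{\medskip\noindent{\it #1}}

\begin{document}
\title{Joint Source--Channel Codes That Meet the Distortion--Rate Bound
on the Erasure Channel: Integer Energy Levels and the Corners of the
Broadcast Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fair binary source is sent over a binary erasure channel with $\lambda$
channel uses per source bit. The receiver may get only a vanishing fraction
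of the bits wrong, and its distortion is the fraction that it leaves erased.
A code with mutual information rate $I$ has distortion at least $D(I)=1-I$.
We determine the behavior, on all better erasure channels, of every sequence
of deterministic codes, linear or not, that meets this bound at one erasure
probability $e^{-\beta_0}\in(0,1)$. Along a subsequence, the bound is met at
every $\beta\ge\beta_0$, and the distortion is a partition function
$\sum_d\omega_de^{-\beta d}$ with integer energy levels. We characterize the
possible weights exactly. For broadcasting the source over erasure channels,
this gives the least distortion of every stronger receiver when the weakest
one is at a positive Shannon limit. For two receivers we also find the
opposite corner, provided that the stronger channel has no excess capacity.
As a function of the channel, the first corner has infinitely many
breakpoints. Consequently, the distortion region of this two--receiver
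problem has no single--letter characterization with bounded auxiliary
alphabets, even for $\lambda=2$.
\end{abstract}

\section{Introduction}

We begin with two questions that appear to have little in common.

The first belongs to statistical physics. A system has the energy levels
$d=0,1,2,\ldots$, with unknown weights $\omega_d\ge0$ that satisfy
$\sum_d\omega_d\le1$ and $\sum_dd\,\omega_d\le\lambda$. Its partition function
\begin{equation}
\label{Z}
Z(\beta)=\sum_{d=0}^\infty\omega_de^{-\beta d}
\end{equation}
is measured at one inverse temperature $\beta_0$. What can $Z$ be at lower
temperatures?

The second belongs to joint source--channel coding. An arbitrary encoder maps
$N$ fair bits to about $\lambda N$ channel bits, each of which is erased with
probability $e^{-\beta}$. The receiver reports the source bits that it can
determine and leaves the others erased. If the code induces a mutual
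information of $I$ bits per source bit, then the erased fraction is at least
$D(I)=1-I$. Suppose that this bound is met at $\beta_0$. What can the mutual
information and the distortion be at $\beta>\beta_0$?

We prove that the two questions have the same answer. Apart from the capacity
constraint at $\beta_0$, the distortion curves of the second are exactly the
partition functions of the first. The energy of a source bit is the number of
channel symbols that are copies of it, once the receiver's knowledge has been
taken into account. It remains an integer however long and complicated the
code is.

The second question arises from the work of Merhav \cite{Merhav}. He computes
$I$ for a typical random code above capacity, by treating the source and the
channel as two systems in thermal equilibrium. One of his motivations is a
receiver that wants to estimate a signal it cannot decode, for which $D(I)$
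bounds the distortion. This leaves open which codes attain the bound, and
what mutual information curves such codes have.

A second motivation is the source broadcast problem, in which one code serves
receivers of different qualities. Hybrid digital--analog schemes and outer
bounds were developed for the Gaussian case in \cite{MP,RFZ}, and for more
general sources and channels in \cite{KC,YLL,KOP}. The erasure version was
studied by Tan, Li, Khisti and Soljanin \cite{TKS,TLKS} and is recorded as
unsolved in \cite{TMK}. Nonlinear codes cannot be disregarded in it, since
they can outperform linear ones in a closely related problem \cite{RP}. Let
the two erasure probabilities be $1>p_1>p_2>0$. We show the following.
\begin{enumerate}
\item If receiver 1 is at its Shannon limit $D_1=1-\lambda(1-p_1)>0$, then the
least distortion of receiver 2 is $D_1\Phi(\lambda/D_1)$, where $\Phi$ is the
broken line through the points $(dp_1^{-d},(p_2/p_1)^d)$, $d=0,1,2,\ldots$.
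\item If receiver 2 is at its Shannon limit $D_2=1-\lambda(1-p_2)\ge0$, then
the least distortion of receiver 1 is $1-\min\{1,\lambda\}(1-p_1)$.
\item No single--letter formula with bounded auxiliary alphabets describes
the region for all $p_1$, even when $\lambda=2$ and $p_2=1/4$.
\end{enumerate}
The first two statements are elementary for $\lambda\le1$, and we know of no
earlier tight converse for $\lambda>1$. The optimal codes combine uncoded or
repeated bits with a digital layer, in the spirit of \cite{MP,RFZ,TKS}, and
we claim no novelty for them. We do not determine the boundary between the
two corners.

The third statement bears on K\"orner's question of what
single--letterization can achieve \cite{Korner}; see also the recent
discussion in \cite{HMM}. Its restriction on the alphabets matters, because
first--order descriptions with unbounded auxiliary variables exist for very
general networks \cite{Li}.

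The paper is organized as follows. Section 2 fixes the notation, and Section 3
collects some facts about functions of random sets. The main theorem is
stated and proved in Section 4. Section 5 applies it to two receivers, and
Section 6 to any number of receivers and wiretappers.

\section{Notation Conventions}

Random variables are written in capital letters and vectors in bold face.
Bits take the values $\pm1$. Entropies are in bits, and $h$ is the binary
entropy function. The subvector of $\bX$ indexed by a set $B$ is $\bX_B$, and
$B+j$ means $B\cup\{j\}$.

A subset of $\{1,\ldots,n\}$ is {\it $t$--random} if it contains each position
independently with probability $t$. Random sets are independent of the source
and, unless they are constructed from one another, of each other. The letter
$j$ denotes a channel position and $i$ a source position. Inside a
probability or an expectation, a free index $i$ is uniform on
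$\{1,\ldots,N\}$ and independent of everything else, and conditional
expectations and entropies are also conditioned on it. The terms $o(1)$ and
$o(N)$ refer to $N\to\infty$ with the auxiliary constants held fixed.

\section{Background}

We use Shearer's inequality in the following form. If $J$ is an
$\eta$--random subset of $U$, independent of $(\bX,W)$, then
$H(\bX_J|J,W)\ge\eta H(\bX_U|W)$. We also need three facts about random sets.
The first says that a position taken from a short list can be inserted into a
random set without making the set atypical.

\begin{lemma}
\label{insert}
Let $J$ be $\eta$--random and independent of $W$, and let $\Lambda$ be a set
of at most $L$ positions determined by $W$. For every event $\calE$,
$$\Pr\{(W,J+j)\in\calE\mbox{ for some }j\in\Lambda\}
\le\frac L\eta\Pr\{(W,J)\in\calE\}.$$
\end{lemma}

\noindent{\it Proof.} The law of $J+j$ is the law of $J$ given $j\in J$.
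Condition on $W$ and use the union bound. $\Box$

\medskip
Let $B$ be $t$--random, and let $f$ be a real function of sets. Its
{\it influence} is
$$\calI(f)=\bE\sum_j[f(B+j)-f(B)]^2.$$
For $\eta<t$, write $B=B^-\cup J$, where $J$ is $\eta$--random and $B^-$ is
$\frac{t-\eta}{1-\eta}$--random. A function of $J$ is {\it affine} if it has
the form $c_0+\sum_{j\in J}c_j$. Let $A(f,\eta)$ be the squared $L^2$ distance
of $J\mapsto f(B^-\cup J)$ from the affine functions, averaged over $B^-$.

\begin{lemma}
\label{scales}
$\sum_{k:\,2^{-k}<t}2^kA(f,2^{-k})\le4\,\calI(f)$.
\end{lemma}

\noindent{\it Proof.} Let $\phi_j$ be the indicator of $j\in B$, normalized to
mean zero and variance one, and expand
$f=\sum_T\hat f(T)\prod_{j\in T}\phi_j$. Then
$\sum_T|T|\hat f(T)^2=t\,\calI(f)$; see \cite[Ch.~8]{OD}. Split
$\phi_j=\bE[\phi_j|B^-]+\psi_j$. The two parts are orthogonal and centered,
and $\bE\psi_j^2=\eta/t$. After multiplying out, all terms are orthogonal,
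and the non--affine part consists of those with at least two factors
$\psi_j$. Hence
$$A(f,\eta)=\sum_T\hat f(T)^2\Pr\{\mbox{Bin}(|T|,\eta/t)\ge2\}
\le\sum_T\hat f(T)^2\min\{1,(|T|\eta/t)^2\}.$$
Now use $\sum_k2^k\min\{1,(u2^{-k})^2\}\le4u$ with $u=|T|/t$. $\Box$

\medskip
The third fact is the sparse form of the Friedgut--Kalai--Naor theorem
\cite{FKN}, which is due to Filmus \cite{Filmus}. We include a proof of the
version that we need.

\begin{lemma}
\label{fkn}
Let $J$ be $\eta$--random with $\eta\le1/4$. Let $g(J)$ take values in
$\{0,1\}$, and suppose that $\bE(g-\ell)^2\le\epsilon$ for an affine $\ell$.
Then there is a set $\Lambda$ with $|\Lambda|\le1/\eta$ such that $g$ or
$1-g$ equals $1\{J\cap\Lambda\ne\emptyset\}$ with probability
$1-O(\epsilon)$. The implied constant is absolute.
\end{lemma}

\noindent{\it Proof.} We may assume that $\epsilon$ is small. Write
$\ell=c_0+\sum_{j\in J}c_j$, and let $J'$ be an independent copy of $J$. Since
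$g$ is integer valued,
$$\prod_j[1-4\eta(1-\eta)\sin^2\pi c_j]
=\bE\cos\big(2\pi[\ell(J)-\ell(J')]\big)\ge1-4\pi^2\epsilon.$$
Thus $\eta\sum_j\mbox{dist}(c_j,\mathbb Z)^2=O(\epsilon)$. Round each $c_j$ to
the nearest integer $k_j$, and adjust $c_0$ to preserve the mean. The mean
square error is still $O(\epsilon)$. The new constant term is therefore
within $O(\sqrt\epsilon)$ of an integer $k_0$. So
$\ell^*=k_0+\sum_{j\in J}k_j$ satisfies
$$\Pr\{\ell^*\ne g\}\le\bE(\ell^*-g)^2=O(\epsilon).$$

Let $\Lambda_0=\{j:k_j\ne0\}$. From
$\eta(1-\eta)|\Lambda_0|\le\mbox{Var}(\ell^*)\le3/8$ we get
$\eta|\Lambda_0|\le1/2$. So $J$ misses $\Lambda_0$ with probability at least
$1/2$, which forces $k_0\in\{0,1\}$. Replacing $g$ by $1-g$ if necessary,
assume that $k_0=0$, and let $\Lambda=\{j:k_j=1\}$. For
$j\in\Lambda_0\setminus\Lambda$, the event $J\cap\Lambda_0=\{j\}$ has
probability at least $\eta/2$ and implies $\ell^*\ne g$. Hence
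$\eta|\Lambda_0\setminus\Lambda|=O(\epsilon)$. With probability
$1-O(\epsilon)$ we then have $g=\ell^*=|J\cap\Lambda|$, which proves the
claim. $\Box$

\section{Formulation, Main Results and Discussion}

The source $\bS$ is uniform on $\{\pm1\}^N$. A {\it code} is any map from
$\bS$ to a vector $\bX\in\{\pm1\}^n$. We consider sequences of codes with
$N\to\infty$ and $n/N\to\lambda\in(0,\infty)$. At {\it inverse temperature}
$\beta\in(0,\infty)$, the receiver observes $\bY_B=(B,\bX_B)$, where $B$ is
$(1-e^{-\beta})$--random. Put
$$H_N(\beta)=\frac1NH(\bS|\bY_B)=1-\frac1NI(\bS;\bY_B).$$

A decoder outputs $\hat S_i\in\{+1,-1,?\}$ for each $i$. We say that the
sequence {\it attains} distortion $D$ at $\beta$ if there are decoders with
$$\Pr\{\hat S_i=-S_i\}\to0,\qquad\limsup\Pr\{\hat S_i=\,?\}\le D.$$
The decoders that we construct make no errors at all. Our results therefore
hold also under the usual convention that a wrong bit has infinite cost.
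Fano's inequality and the capacity bound give
\begin{equation}
\label{fano}
D\ \ge\ \limsup H_N(\beta)\ \ge\ \liminf H_N(\beta)\ \ge\
1-\lambda(1-e^{-\beta}).
\end{equation}
The first inequality is the bound $D\ge D(I)$, and the last expression is the
{\it Shannon limit}. We assume only that the first inequality is tight at one
point $\beta_0\in(0,\infty)$:
\begin{itemize}
\item[A.1] $H_N(\beta_0)$ converges to a number $D_0$.
\item[A.2] The sequence attains distortion $D_0$ at $\beta_0$.
\end{itemize}
Call non--negative weights $\omega_0,\omega_1,\ldots$ {\it admissible} at
$\beta_0$ if, with $Z$ as in (\ref{Z}),
\begin{equation}
\label{adm}
\sum_d\omega_d\le1,\qquad\sum_dd\,\omega_d\le\lambda,\qquad
Z(\beta_0)\ge1-\lambda(1-e^{-\beta_0}).
\end{equation}

\begin{theorem}
\label{main}
(a) Under A.1--A.2, there are weights admissible at $\beta_0$ and a
subsequence of the codes along which, for every $\beta\ge\beta_0$,
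$$H_N(\beta)\to Z(\beta)=\sum_{d=0}^\infty\omega_de^{-\beta d},$$
and distortion $Z(\beta)$ is attained at $\beta$.

(b) For all weights admissible at $\beta_0$, some sequence of linear codes
has both of these properties for every $\beta\ge\beta_0$.
\end{theorem}

\noindent{\it Remark:} The assumptions leave $o(N)$ bits of slack. With that
slack, a short hash of the source can select a completely different encoder,
so flipping one source bit tells us nothing about the code. Instead, the
proof exchanges a small fraction of the received positions for new ones. It
predicts which source bits this will uncover, and then shows that the new
symbols carry no other information.

\lead{Proof.} Steps 1--7 prove part (a), and Step 8 proves part (b).

\lead{Step 1: the working point.} Let $m_i(B)=\bE[S_i|\bY_B]$, regarded as a
function of $B$ and of the true source word. Let
$\tau_N(\beta)=H(S_i|\bY_B)-H_N(\beta)\ge0$. Pinsker's inequality and the
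subadditivity of entropy give, for any random variable $W$,
\begin{equation}
\label{pinsker}
\bE\big(\bE[S_i|\bY_B,W]-m_i(B)\big)^2\le2I(S_i;W|\bY_B)
\le\frac2NI(\bS;W|\bY_B)+2\tau_N(\beta).
\end{equation}

Let $\beta_N\ge\beta_0$ be any sequence tending to $\beta_0$. The decoders of
A.2 can be used at $\beta_N$, and $H_N(\beta_N)\to D_0$. By Fano's inequality,
the bits with $\hat S_i\ne\,?$ contribute $o(1)$ to $H(S_i|\bY_B)$. The other
bits form a fraction at most $D_0+o(1)$, while
$H(S_i|\bY_B)\ge D_0-o(1)$. So $\tau_N(\beta_N)\to0$, and the posterior
entropy of a bit with $\hat S_i=\,?$ tends to one in probability. Hence there
is a sequence $\gamma=\gamma_N\to0$ such that, with probability $1-o(1)$,
\begin{equation}
\label{clean}
|m_i(B)|\le\gamma\quad\mbox{or}\quad S_im_i(B)\ge1-\gamma.
\end{equation}
We call $B$ {\it clean} for $(i,\bS)$ when (\ref{clean}) holds. The set of
{\it free} bits, $F(B)=\{i:|m_i(B)|\le1/2\}$, satisfies
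\begin{equation}
\label{free}
\bE|F(B)|=H(\bS|\bY_B)+o(N).
\end{equation}

We now choose $\beta_N$. Let $v(\beta)=\bE\,m_i(B)^2$. As $\beta$ grows, each
missing position arrives at rate one and $m_i$ is a martingale. Therefore
$v'(\beta)=\bE\sum_j[m_i(B+j)-m_i(B)]^2$, and (\ref{pinsker}) gives
$$v(\beta_0+\delta)-v(\beta_0)\le2\delta n/N+2\tau_N(\beta_0).$$
Take $\delta=\tau_N(\beta_0)+1/N$, which tends to zero. By the mean value
theorem, for large $N$ there is $\beta_N\in[\beta_0,\beta_0+\delta]$ at which
\begin{equation}
\label{infl}
\bE\sum_j[m_i(B+j)-m_i(B)]^2\le c,\qquad c=2\lambda+3.
\end{equation}
From now on $B$ is $t$--random with $t=1-e^{-\beta_N}$.

For a free bit $i$, define its set of {\it copies} by
$$C_i(B)=\{j:\ |\bE[S_iX_j|\bY_B]|\ge1-\gamma\},$$
and put $C_i(B)=\emptyset$ for the other bits. This set is determined by
$\bY_B$ and is disjoint from $B$. Given $\bY_B$, each copy contributes at
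least $(1-\gamma)^2-1/4\ge1/2$ to the sum in (\ref{infl}), so
\begin{equation}
\label{tight}
\bE|C_i(B)|\le2c.
\end{equation}

\lead{Step 2: rare values uncover few bits.} Fix $q\in(0,1/2)$. Call $j$
{\it rare} at $B$ if the actual value of $X_j$ has conditional probability
less than $q$ given $\bY_B$. We claim that
\begin{equation}
\label{rare}
\Pr\{i\in F(B),\ |m_i(B+j)|\ge1-\gamma\mbox{ for some rare }j\}
\le2\lambda h(q)+o(1).
\end{equation}
Let $W$ consist of the symbols $X_j$ that have some value of conditional
probability less than $q$. Then $H(W|\bY_B)\le nh(q)$. On the event in
(\ref{rare}), let $\sigma$ be the sign of $m_i(B+j)$ for the first such $j$.
Elsewhere let $\sigma=0$. Thus $\sigma$ is determined by $(i,\bY_B,W)$.

By (\ref{infl}), the expected number of positions $j$ with $i\in F(B)$ and
$|m_i(B+j)|\ge1-\gamma$ is bounded. Each of them gives the wrong sign with
conditional probability at most $\gamma$. Hence $\Pr\{\sigma=-S_i\}\to0$.
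Also $\bE[\sigma m_i(B)]\to0$ by (\ref{clean}). With $P=\Pr\{\sigma\ne0\}$,
the Cauchy--Schwarz inequality and (\ref{pinsker}) give
$$P-o(1)\le\bE\big[\sigma\big(\bE[S_i|\bY_B,W]-m_i(B)\big)\big]
\le\sqrt{P\,[2\lambda h(q)+o(1)]},$$
which proves (\ref{rare}).

\lead{Step 3: a listed position that uncovers a bit is a copy of it.} Fix
$\eta\le1/4$ with $0<\eta<1-e^{-\beta_0}$, and write $B=B^-\cup J$ as in
Section 3. Let $\Lambda$ be any set of at most $1/\eta$ positions determined
by $(i,\bS,B^-)$. We claim that
\begin{align}
\Pr\{i\notin F(B),\ i\in F(B+j)\mbox{ for some }j\in\Lambda\}&\to0,
\label{neg}\\
\Pr\{i\in F(B),\ i\notin F(B+j)\mbox{ for some }
j\in\Lambda\setminus C_i(B)\}&\to0.\label{pos}
\end{align}

Fix $\theta\in(0,\eta/2)$. Let $J_1$ and $J_2$ be $\theta$--random. Let $J_0$
be random with the density, at least $\eta/2$, that makes $J_0\cup J_1$
$\eta$--random. Put
$$B_1=B^-\cup J_0\cup J_1,\qquad B_2=B^-\cup J_0\cup J_2,\qquad
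B^+=B_1\cup B_2.$$
Both $(B^-,B_1)$ and $(B^-,B_2)$ have the law of $(B^-,B)$. Call the triple
$(B_1,B_2,B^+)$ {\it regular} if $B_1$ and $B_2$ are clean and
$|m_i(B_a)-m_i(B^+)|\le1/20$ for $a=1,2$. By (\ref{pinsker}) and
(\ref{clean}), this fails with probability $O(\theta)+o(1)$. Let $\calG$ be
the event that the triple is regular and stays regular when any one
$j\in\Lambda$ is added to all three sets. Lemma \ref{insert}, applied to
$J_0$, gives $\Pr\{\calG^c\}\le O(\theta/\eta^2)+o(1)$.

Suppose that $\calG$ occurs, together with the event in (\ref{neg}) at $B_1$.
Then $|m_i(B_1)|\ge1-\gamma$ and $|m_i(B_1\cup(J_2+j))|\le1/2$ for some
$j\in\Lambda$. By the martingale property and Markov's inequality,
$$\Pr\{|m_i(B_1)|\ge1-\gamma,\ |m_i(B_1\cup J_2)|\le1/2\}\le2\gamma.$$
Lemma \ref{insert}, applied to $J_2$, bounds the probability of our event by
$2\gamma/(\eta\theta)=o(1)$. Letting $\theta\to0$ proves (\ref{neg}).

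Next suppose that $\calG$ occurs, together with the event in (\ref{pos}) at
$B_2$, with witness $j$. For large $N$, regularity gives
$$|m_i(B_a)|\le\gamma,\quad S_im_i(B_a+j)\ge1-\gamma\quad(a=1,2),$$
$$|m_i(B^+)|\le1/10,\quad S_im_i(B^++j)\ge9/10.$$
By (\ref{rare}), outside an event of probability $4\lambda h(q)+o(1)$, the
position $j$ is rare neither at $B_1$ nor at $B_2$. It then belongs to the
list
$$\calL=\big\{j:\ \bE\big[(m_i(B_1+j)-m_i(B_1))^2\,\big|\,\bY_{B_1}\big]
\ge q/2\big\}.$$
This list does not depend on $J_2$, and $\bE|\calL|\le2c/q$. Taking $x=X_j$
and $\sigma=S_i$, we see that the following event $\calE$ occurs. There are
$j\in\calL\setminus C_i(B_2)$ and $x,\sigma\in\{\pm1\}$ such that
\begin{itemize}
\item[(i)] $|m_i(B_2)|\le\gamma$, \ $\Pr\{X_j=x|\bY_{B_2}\}\ge q$, \ and \
$\sigma\bE[S_i|\bY_{B_2},X_j=x]\ge1-\gamma$;
\item[(ii)] $|m_i(B^+)|\le1/10$ \ and \
$\sigma\bE[S_i|\bY_{B^+},X_j=x]\ge9/10$.
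\end{itemize}

The event $\calE$, and a choice of $(j,x,\sigma)$, are determined by $i$, the
random sets and $\bY_{B^+}$. By (ii), the opposite value $X_j=-x$ has
conditional probability at least $1/3$ given these. Suppose that it occurs,
and let $u=\sigma m_i(B_2+j)$. Averaging over the two values of $X_j$ and
using (i) gives $u\le2\gamma-q<-\gamma$ for large $N$. If we had
$u\le-1+\gamma$, then $j$ would lie in $C_i(B_2)$, which it does not. So
$B_2+j$ is not clean. By Lemma \ref{insert}, applied to $J_2$, for every $L$,
$$\frac13\Pr\{\calE\}\le\Pr\{|\calL|>L\}
+\frac L\theta\Pr\{B_2\mbox{ is not clean}\}\le\frac{2c}{qL}+o(1).$$
Thus $\Pr\{\calE\}\to0$. Letting $\theta\to0$ and $q\to0$ proves (\ref{pos}).

\lead{Step 4: the copies predict the effect of an exchange.} Let $J'$ be an
independent copy of $J$, and let $B'=B^-\cup J'$. For any set $T$ of
positions, put
$$G(T)=\{i\in F(B):\ C_i(B)\cap T=\emptyset\}.$$
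Let $A_N(\eta)$ be the average of $A(S_im_i,\eta)$ over $(i,\bS)$. We claim
that
\begin{equation}
\label{predict}
\Pr\{i\in G(J'),\ i\notin F(B')\}\le O(A_N(\eta))+o(1),
\end{equation}
with an absolute implied constant.

For fixed $(i,\bS,B^-)$, let $g(J)=1\{i\notin F(B^-\cup J)\}$. By
(\ref{clean}), its squared distance from the affine functions has mean at
most $2A_N(\eta)+o(1)$. Take $\Lambda$ from Lemma \ref{fkn}, and call a set
{\it exceptional} if the representation in that lemma fails at it. Then $J$
is exceptional with probability $O(A_N(\eta))+o(1)$. Moreover, given
$(i,\bS,B^-)$,
\begin{align*}
&\Pr\{J\cap\Lambda=\emptyset,\ J+j\mbox{ is exceptional for some }
j\in J'\cap\Lambda\}\\
&\qquad\le\sum_{j\in\Lambda}\Pr\{J\cap\Lambda=\{j\},\
J\mbox{ is exceptional}\}\le\Pr\{J\mbox{ is exceptional}\}.
\end{align*}
Discard this event, the same event with $J$ and $J'$ interchanged, and the
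events that $J$ or $J'$ is exceptional.

On the event in (\ref{predict}), $g(J)=0$ and $g(J')=1$. If Lemma \ref{fkn}
represents $g$, then $J$ misses $\Lambda$ and some $j\in J'\cap\Lambda$ has
$g(J+j)=1$. Since $i\in G(J')$, this $j$ is not in $C_i(B)$, and we are in
the event of (\ref{pos}). If the lemma represents $1-g$, then $J'$ misses
$\Lambda$ and some $j\in J\cap\Lambda$ has $g(J'+j)=0$. We are then in the
event of (\ref{neg}) at $B'$. This proves (\ref{predict}).

Pass to a subsequence along which the left side of (\ref{predict}) has a
limit $\epsilon_k$ for each allowed $\eta=2^{-k}$. Lemma \ref{scales},
(\ref{infl}) and Fatou's lemma give $\sum_k2^k\epsilon_k<\infty$. Since
$\sum_k1/k$ diverges, $k2^k\epsilon_k\to0$ along some sequence of values of
$k$. Since $h(\epsilon)\le\epsilon\log_2(e/\epsilon)$, along that sequence
\begin{equation}
\label{goodscale}
2^kh(\epsilon_k)\to0.
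\end{equation}

\lead{Step 5: the other positions carry no entropy.} Let $V=\bigcup_iC_i(B)$,
and let $U$ be its complement. We claim that
\begin{equation}
\label{rest}
H(\bX_U|\bY_B)=o(N).
\end{equation}
Take $\eta=2^{-k}$ with $\epsilon_k<1/2$. Write $\Omega=(B^-,J,J')$ and
$G=G(J')$. Draw $\tilde{\bS}$ from the conditional law of $\bS$ given
$(\Omega,\bY_B,\bS_{G^c})$, conditionally independently of $\bS$. Then
$\tilde{\bS}$ is uniform, is independent of $\Omega$, and agrees with $\bS$
outside $G$.

The expected number of indices $i\notin F(B')$ at which $\tilde S_i$ differs
from the sign of $m_i(B')$ is therefore at most $(\epsilon_k+o(1))N$.
Describing these indices and the free bits, and using (\ref{free}), we get
$$H(\tilde{\bS}|\Omega,\bX_{B'})\le H(\bS|\bY_{B'})+Nh(\epsilon_k)+o(N).$$
The encoder is deterministic, so $H(\bX_{B'}|\Omega)=N-H(\bS|\bY_{B'})$. Data
processing and the chain rule now give
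\begin{align}
H(\bX_{B'}|\Omega,\bY_B,\bS_{G^c})&\le H(\bX_{B'}|\Omega,\tilde{\bS})
\nonumber\\
&=H(\bX_{B'}|\Omega)+H(\tilde{\bS}|\Omega,\bX_{B'})-N\nonumber\\
&\le Nh(\epsilon_k)+o(N).\label{replica}
\end{align}

The set $G$ depends on $J'$ only through $J'\cap V$. Given $\bS$, $B^-$, $J$
and $J'\cap V$, the set $J'\cap U$ is an $\eta$--random subset of $U$.
Shearer's inequality and (\ref{replica}) yield
$$\eta\,H(\bX_U|\bY_B,J'\cap V,\bS_{G^c})\le Nh(\epsilon_k)+o(N).$$
A bit outside $G$ either is not free or has a copy in $J'\cap V$. In both
cases it can be predicted from $\bY_B$ and $\bX_{J'\cap V}$ with vanishing
average error. Hence $H(\bS_{G^c}|\bY_B,J'\cap V)\le\eta n+o(N)$, and
$$\limsup_N\frac1NH(\bX_U|\bY_B)\le2^kh(\epsilon_k)+\lambda2^{-k}.$$
By (\ref{goodscale}), this proves (\ref{rest}).

\lead{Step 6: the curve.} Let $T$ be a random set of any density. A receiver
that sees the positions $B\cup T$ can simulate the pair $(B,T)$. It can then
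predict the bits outside $G(T)$ with vanishing average error, and erase those
in $G(T)$. In particular, $H(\bS|\bY_{B\cup T})\le\bE|G(T)|+o(N)$.

Conversely, given $\bY_B$, each symbol in $T\cap V$ can be predicted with
error at most $\gamma$ from a bit in $F(B)\setminus G(T)$. So (\ref{free})
and (\ref{rest}) give
\begin{align*}
H(\bS|\bY_{B\cup T})&\ge H(\bS|\bY_B)-H(\bX_U|\bY_B)
-\bE|F(B)\setminus G(T)|-nh(\gamma)\\
&=\bE|G(T)|-o(N).
\end{align*}
The two bounds match. They force the posterior entropy of $S_i$ to tend to
one on $G(T)$ and to zero outside it. Thus
\begin{equation}
\label{same}
\Pr\{i\mbox{ lies in exactly one of }G(T)\mbox{ and }F(B\cup T)\}\to0.
\end{equation}

Pass to a further subsequence along which
$\Pr\{i\in F(B),|C_i(B)|=d\}$ converges for every $d$, and write the limit as
$\omega_de^{-\beta_0d}$. By (\ref{tight}), no mass escapes to infinity, so
$Z(\beta_0)=D_0$. For $\beta>\beta_0$, let $T$ have density
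$1-e^{-(\beta-\beta_N)}$. Then
$$\frac1N\bE|G(T)|\to\sum_d\omega_de^{-\beta_0d}e^{-(\beta-\beta_0)d}
=Z(\beta).$$
This proves both assertions about the curve. The third condition in
(\ref{adm}) follows from (\ref{fano}).

\lead{Step 7: the weights.} To obtain the first two conditions in
(\ref{adm}), we show that the copies of a bit do not depend on $B$. Let $B$,
$B'$ and $B''$ now be independent $t$--random sets. By (\ref{same}) and
symmetry, the events
$$\{i\in F(B),\ C_i(B)\cap B'=\emptyset\}\quad\mbox{and}\quad
\{i\in F(B'),\ C_i(B')\cap B=\emptyset\}$$
agree up to probability $o(1)$, since both agree with $\{i\in F(B\cup B')\}$.
Using $B\cup B'\cup B''$ in the same way, they still agree when we require in
addition that $B''$ miss $C_i(B)$ and $C_i(B')$, respectively. But if two
sets of size at most $L$ are different, then $B''$ misses exactly one of them
with probability at least $t(1-t)^L$. In view of (\ref{tight}), the first
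event therefore implies $i\in F(B')$ and $C_i(B')=C_i(B)$, except with
probability $o(1)$.

For a set $K$ of positions, define
$$w_i(K)=\Pr\{i\in F(B),\ C_i(B)=K\ |\ i,\ \bS,\ B\cap K=\emptyset\}.$$
We have just shown that $\bE\sum_K(1-t)^{2|K|}w_i(K)[1-w_i(K)]\to0$. Fix $L$.
Then
\begin{equation}
\label{w}
\bE\sum_{|K|\le L}w_i(K)[1-w_i(K)]\to0,\qquad
\bE\sum_{|K|=d}w_i(K)\to\omega_d,
\end{equation}
where the second limit is the definition of $\omega_d$.

Put $\kappa=(1-t)^{2L}/4$, which is bounded away from zero. Call $K$
{\it stable} for $(i,\bS)$ if $|K|\le L$ and $w_i(K)\ge1-\kappa$. Let $K$ be
stable for $(i,\bS)$ and $K'$ for $(i',\bS)$. The set $B$ misses $K\cup K'$
with probability at least $4\kappa$. So, given $\bS$, with probability at
least $2\kappa$,
\begin{equation}
\label{both}
i,i'\in F(B),\qquad C_i(B)=K,\qquad C_{i'}(B)=K'.
\end{equation}
Taking $i'=i$ shows that there is at most one stable set, which we call
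$K_i$. By (\ref{w}),
$$\Pr\{K_i\mbox{ exists and }|K_i|=d\}\to\omega_d\qquad(d\le L).$$
In particular, $\sum_{d\le L}\omega_d\le1$.

For each $\bS$, choose a maximal family of disjoint pairs $\{i,i'\}$ whose
stable sets intersect, and let $M$ be its size. The stable sets of the
remaining bits are pairwise disjoint, so $\sum_i|K_i|\le n+2LM$. When
(\ref{both}) holds for a chosen pair, its two bits are free and share a copy.
Their joint posterior entropy is then at most $1+h(\gamma)$. Let $M'$ be the
largest number of disjoint pairs of free bits that share a copy. It is
determined by $\bY_B$, and $\bE M'\ge2\kappa\,\bE M$. Subadditivity gives
$$H(\bS|\bY_B)\le\bE|F(B)|-\bE M'+o(N),$$
so $\bE M=o(N)$ by (\ref{free}). Hence $\sum_{d\le L}d\,\omega_d\le\lambda$.
Letting $L\to\infty$ completes the proof of (a).

\lead{Step 8: the codes.} Let $n=\lceil\lambda N\rceil$ and
$R=1-\sum_d\omega_d$. For each $d$, repeat each of $\lfloor\omega_dN\rfloor$
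source bits $d$ times, using disjoint positions. Fill the unused positions
with $+1$. Take $\max\{0,RN-o(N)\}$ further bits as a digital layer, and
multiply every channel symbol by an independently chosen random parity of
that layer.

At $\beta_0$, use one received copy of each repeated bit, when there is one,
to eliminate that bit. The remaining received symbols give independent
uniformly random parity checks on the digital layer. Their number, divided by
$N$, converges in probability to
$$\lambda(1-e^{-\beta_0})-\sum_d\omega_d(1-e^{-\beta_0d})\ \ge\ R,$$
where the inequality is the third condition in (\ref{adm}). With a suitable
$o(N)$ term, the checks determine the layer with probability tending to one.
Fix parities for which this holds. It then holds at every $\beta\ge\beta_0$.

The decoder erases everything if the layer is not determined. Otherwise it
recovers the layer and every repeated bit that has a received copy. This
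attains $Z(\beta)$. The repeated bits with no received copy are independent
of the output, so $H_N(\beta)\to Z(\beta)$ as well. $\Box$

\lead{Discussion.} Equality in $D\ge D(I)$ at one temperature fixes the form
of the code. Given the output at the working point, and up to $o(N)$ bits of
entropy, each channel symbol is either known or a copy of one source bit. In
the language of \cite{Merhav}, a fraction $1-\sum_d\omega_d$ of the source is
in the ordered phase. The rest behaves as a collection of non--interacting
particles, in which a bit with $d$ copies remains unknown with the Boltzmann
weight $e^{-\beta d}$. The matching conditions of \cite{GRV} tell us when
uncoded transmission is optimal. Theorem \ref{main} adds that, on the erasure
channel, a code that meets $D(I)$ has no other means of improving with the
channel.

\lead{Example 1.} Suppose that an interfering transmission is decoded
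reliably by its intended receiver, whose erasure probability $e^{-\beta}$ is
positive. Another user overhears it at $\beta_0\in(0,\beta)$, with mutual
information rate $I<1$. Then this user cannot attain $D(I)$, whatever the
code. Indeed, a partition function that is positive at $\beta_0$ is positive
at $\beta$, whereas $H_N(\beta)\to0$.

\section{Application to the Erasure Broadcast Channel}

Let two receivers have erasure probabilities $p_1=e^{-\beta_1}$ and
$p_2=e^{-\beta_2}$, with $1>p_1>p_2>0$. A pair $(D_1,D_2)$ is
{\it achievable} if one sequence of codes attains $D_1$ at $\beta_1$ and $D_2$
at $\beta_2$. Randomized encoders do not enlarge this region, because a
mixture of codes can be replaced by time sharing.

Let $\Phi$ be the function on $[0,\infty)$ that interpolates linearly between
the values
$$\Phi(dp_1^{-d})=(p_2/p_1)^d,\qquad d=0,1,2,\ldots.$$
Its slope on the segment from $d$ to $d+1$ is
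$-(p_1-p_2)p_2^d/[1+d(1-p_1)]$, which increases strictly with $d$. Thus
$\Phi$ is convex and decreasing, and has a breakpoint at every $d\ge1$.

\begin{theorem}
\label{corners}
(a) If $D_1=1-\lambda(1-p_1)>0$, then $(D_1,D_2)$ is achievable if and only
if
$$D_2\ge D_1\,\Phi(\lambda/D_1).$$
(b) If $D_2=1-\lambda(1-p_2)\ge0$, then $(D_1,D_2)$ is achievable if and only
if
$$D_1\ge1-\min\{1,\lambda\}(1-p_1).$$
\end{theorem}

\noindent{\it Proof of (a).} By (\ref{fano}), A.1--A.2 hold at $\beta_1$. Take
the weights from Theorem \ref{main}. The numbers $u_d=\omega_dp_1^d/D_1$ sum
to one, so Jensen's inequality gives
$$D_2\ge Z(\beta_2)=D_1\sum_du_d\Phi(dp_1^{-d})
\ge D_1\Phi\Big(\sum_dd\,\omega_d/D_1\Big)\ge D_1\Phi(\lambda/D_1).$$
For equality, put $u$ on two adjacent levels, chosen so that
$\sum_du_d\,dp_1^{-d}=\lambda/D_1$. Then $\sum_dd\,\omega_d=\lambda$,
$Z(\beta_1)=D_1$, and
$$\sum_d\omega_d=D_1+\sum_d\omega_d(1-p_1^d)\le D_1+\lambda(1-p_1)=1.$$
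The weights are admissible, and Theorem \ref{main}(b) applies. $\Box$

\lead{Proof of (b).} For $\lambda\le1$, uncoded transmission attains both
Shannon limits. Let $\lambda>1$, and put $x=(\lambda-1)(1-p_2)/p_2\le1$. Send
all $N$ bits uncoded, followed by $n-N$ random parities of $xN-o(N)$ of them.
Receiver 2 attains $(1-x)p_2=D_2$, and receiver 1 attains $p_1$.

It remains to show that $D_1\ge p_1$. The deficiency $|B|-H(\bX_B)$ increases
with the set $B$. By (\ref{fano}), its mean $\Delta$ at $\beta_2$ is $o(N)$.
Fix an integer $r$ with $p_1(1-2/r)\ge p_2$. Let $B_l$ be the received set at
erasure probability $(1-1/r)^l$, and let $l_0$ be the first $l$ for which this
probability is at most $p_1$.

We first reveal $o(N)$ source bits, as in the wringing and pinning arguments
of \cite{Ahlswede,Montanari}. Let $W_s$ list $s$ independent uniform source
positions with their values, and let $\varphi_l(s)=H(S_i|\bY_{B_l},W_s)$. This
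is non--increasing in $s$. Choose integers $Q\to\infty$ with
$\lceil\Delta+1\rceil Q^Q=o(N)$. By the pigeonhole principle, one of the
values $s=\lceil\Delta+1\rceil Q^k$, $0\le k<Q$, satisfies
$$\varphi_l(s)-\varphi_l(Qs)\le(l_0+1)/Q\qquad\mbox{for all }l\le l_0.$$

Fix $l<l_0$. Assign each position outside $B_l$ independently and uniformly
to one of $J_1,\ldots,J_r$. Let $O$ consist of this partition, $\bY_{B_l}$ and
$W_s$. The set $B_l\cup J_1\cup J_2$ has density at most $1-p_2$, so
$I(\bX_{J_1};\bX_{J_2}|O)\le\Delta+s$. Draw $\bS'$ and $\bS''$ independently
from the posteriors given $(O,\bX_{J_1})$ and $(O,\bX_{J_2})$. Given $O$, the
vector $\bS'$ has the law of $\bS$. Restricting it to $(Q-1)s$ new uniform
positions and using the chain rule, we get
$$\Delta+s\ge I(\bS';\bS''|O)
\ge(Q-1)s\,\big[\varphi_l(Qs)-\varphi_l(s)+I(S_i';S_i''|O)\big].$$
Hence $I(S_i';S_i''|O)\to0$.

Put $\xi_a=\bE[S_i|O,\bX_{J_a}]-\bE[S_i|O]$. The conditional covariance of
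$S_i'$ and $S_i''$ is $\bE[\xi_1\xi_2|O]$. By Pinsker's inequality and
symmetry, $\bE\,\xi_a\xi_b\to0$ for $a\ne b$. Let $\mu_l$ be the minimum mean
square error of $S_i$ given $(\bY_{B_l},W_s)$. Each $B_l\cup J_a$ has the law
of $B_{l+1}$, so $\bE\,\xi_a^2=\mu_l-\mu_{l+1}$. Therefore
$$0\le\bE\Big(S_i-\bE[S_i|O]-\sum_{a=1}^r\xi_a\Big)^2
=\mu_l-r(\mu_l-\mu_{l+1})+o(1).$$
Since $\mu_0\to1$, we obtain
$\mu_{l_0}\ge(1-1/r)^{l_0}-o(1)\ge(1-1/r)p_1-o(1)$. On the other hand, the
decoder of receiver 1, with ``?'' read as zero, shows that
$\mu_{l_0}\le D_1+o(1)$. Let $r\to\infty$. $\Box$

\medskip
We turn to single--letter formulas. Such a formula asserts the existence of
auxiliary variables, on finite alphabets of fixed sizes, that satisfy finitely
many Markov conditions and finitely many inequalities among entropies,
expected distortions and the parameters of the problem. We allow more. By a
{\it single--letter characterization with bounded alphabets} we mean any
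first--order formula over the real numbers built from real constants, $+$,
$\times$, $<$ and $\exp$. This includes all formulas of the usual kind, their
versions for any fixed block length, and their combinations by finitely many
minimizations, maximizations, convex hulls and closures.

By Wilkie's theorem \cite{Wilkie}, the real exponential field is o--minimal:
every subset of $\mathbb R$ defined by such a formula is a finite union of
points and intervals. A similar geometric obstruction, for semialgebraic
descriptions of entropy regions, was proposed in \cite{GMM}.

\begin{corollary}
Let $\lambda=2$ and $p_2=1/4$. The set
$$\calR=\{(p_1,D_1,D_2):\ 1/2<p_1<1,\ (D_1,D_2)\mbox{ is achievable}\}$$
has no single--letter characterization with bounded alphabets.
\end{corollary}

\noindent{\it Proof.} Such a characterization would also define the function
$$D^*(p)=\min\{D_2:(p,2p-1,D_2)\in\calR\},$$
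and the set of points at which it is not differentiable. By Theorem
\ref{corners}(a), $D^*$ is smooth except where $2/(2p-1)=dp^{-d}$ for some
$d$. These points are the zeros of $z_d(p)=d(2p-1)-2p^d$. For $d\le2$ there is
no zero in $(1/2,1)$. For $d\ge3$ we have $z_d(1/2)<0<z_d(1)$ and $z_d'>0$ on
$(1/2,1)$. So there is exactly one zero, it is simple, and it is at most
$1/2+1/d$.

At this zero the argument of $\Phi$ crosses a breakpoint at non--zero
relative speed, and the two adjacent slopes are different. Hence $D^*$ is not
differentiable there. The set of such points is countably infinite, which
contradicts Wilkie's theorem. $\Box$

\lead{Comment:} Two channel uses can be merged into one use of a channel with
four inputs. The corollary therefore concerns a degraded broadcast channel
with fixed alphabets and matched bandwidth. Nor does it rely on an infinite
cost for wrong bits. If an erased bit costs one, a wrong bit costs $M$, and
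$\calR_M$ is the resulting region, then $\calR=\bigcap_M\calR_M$. So no
formula of the above kind, with $M$ as a variable, describes these regions
either.

\section{Extension to Multiuser Settings}

Theorem \ref{main} describes the whole curve, so additional users require no
new argument. Suppose that there are $K$ receivers with erasure probabilities
$1>p_1>p_2\ge\cdots\ge p_K>0$. Suppose also that there are wiretappers with
erasure probabilities $q_1,\ldots,q_L\in(0,p_1]$. Receiver $k$ must attain
distortion $D_k$. The equivocation rate of wiretapper $l$, which is
$\liminf H_N(-\ln q_l)$, must be at least $\Delta_l$.

\begin{corollary}
Let $D_1=1-\lambda(1-p_1)>0$. A sequence of deterministic codes meets all
these requirements if and only if there are weights $\omega_d\ge0$ such that,
for all $k$ and $l$,
$$\sum_dd\,\omega_d\le\lambda,\qquad\sum_d\omega_dp_1^d=D_1,\qquad
\sum_d\omega_dp_k^d\le D_k,\qquad\sum_d\omega_dq_l^d\ge\Delta_l.$$
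Without wiretappers, one sequence of codes gives every receiver $k\ge2$ the
least distortion allowed by Theorem \ref{corners}(a).
\end{corollary}

\noindent{\it Proof.} As in the proof of Theorem \ref{corners}(a), the first
two conditions imply $\sum_d\omega_d\le1$. The equivalence is then Theorem
\ref{main} together with (\ref{fano}). The last statement holds because the
optimal weights in Theorem \ref{corners}(a) do not depend on $p_2$. $\Box$

\lead{Example 2.} Let $\lambda=2$ and $p_1=3/5$, so that $D_1=1/5$. Then
$\lambda/D_1=10$ lies between $2p_1^{-2}$ and $3p_1^{-3}$, and the optimal
weights are $\omega_2=7/27$ and $\omega_3=40/81$. The remaining fraction
$20/81$ of the source forms the digital layer. Every receiver with erasure
probability $p\in(0,3/5]$ attains
$$D(p)=\frac7{27}\,p^2+\frac{40}{81}\,p^3,$$
and no code that keeps the first receiver at its Shannon limit does better
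for any of them. At $p=1/2$ the channel could carry the entire source, yet the
least possible distortion is $41/324$.

\end{document}
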